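\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Information in an Unordered Set of States\\ of a Markov Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kafsi, Grossglauser and Thiran computed the entropy of a Markov trajectory conditional on a sequence of intermediate states, and left the case of an unordered set open. We study the information $I$ carried by such a set: the relative entropy of the conditional trajectory with respect to the unconditional one, which is minus the logarithm of the probability of visiting the whole set. For every finite Markov chain whose destination can be reached from all states, and every set of $l$ states, we prove that $B\le I\le C(B+l)$. Here $C$ is a universal constant and $B$ is the value of a convex program over transformations of the chain. We deduce a randomized polynomial-time algorithm that approximates $I$ within a factor $O(\log(2+l/(1+I)))$. This factor is always $O(\log l)$, and it is constant when $I=\Omega(l)$. Neither reversibility nor mixing is assumed. Unless $\mathrm{P}=\mathrm{NP}$, there is no polynomial-time approximation scheme for $I$, and the conditional entropy itself cannot be approximated within any polynomial factor.
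\end{abstract}

\IEEEPARstart{S}{ide} information about a route often comes without time stamps. An observer may know where a traveller started, where she arrived and which places she passed, but not in which order she passed them. When the route is a Markov trajectory, Ekroot and Cover~\cite{EC} give its entropy, and Kafsi, Grossglauser and Thiran~\cite{KGT} give its entropy conditional on an \emph{ordered} list of places. One aim of~\cite{KGT} is to measure the informational value of the places revealed. Its authors point out that the unordered case appears very hard.

We measure this value by the relative entropy $I$ between the conditional and the unconditional law of the route. It equals $-\log Z$, where $Z$ is the probability that the route visits all $l$ places, that is, the likelihood of the observation. Simulation is of no use when $Z$ is exponentially small. Finding the most likely order is a travelling salesman problem~\cite{TZSJ}, and constant-factor algorithms for its asymmetric version are now known~\cite{STV,KTV}. But one order may account for only a fraction $1/(l-1)!$ of $Z$. These algorithms thus leave an additive error of order $l\log l$, which can be far larger than $I$.

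Earlier work on covering treats other regimes. Ding, Lee and Peres~\cite{DLP} determine the expected cover time of a reversible chain up to a constant factor, and Aghazadeh~\cite{Agh} shows that computing it exactly is \#P-hard. Benjamini, Gurel-Gurevich and Morris~\cite{BGM} and Dubroff and Kahn~\cite{DK} show that covering a simple graph in linear time is exponentially unlikely. The result closest to ours is a lemma of Easo, Severo and Tassion~\cite[Lemma~3]{EST}. It states that a killed chain on $l$ states, with a \emph{symmetric} matrix whose cuts all have weight at least $\varepsilon$, visits all states and returns with probability at least $(\varepsilon/4e)^{2l}$. To our knowledge, no logarithmic approximation of $I$ was known for general chains.

In this paper, we first determine $I$ up to a constant factor and an additive term $O(l)$ (Theorem~\ref{thm:formula}). Among the transformed chains that enter every subset of the places at least once \emph{on average}, it suffices to find the one closest to the original chain. This is a counting version of the constant integrality gap for asymmetric travelling salesman paths, which we use as a black box. We then remove the additive term, at the price of a factor $O(\log(2+l/(1+I)))$, by a randomized algorithm (Theorem~\ref{thm:algo}). We do not obtain a constant factor for all values of $I$. Proposition~\ref{prop:hard} explains why we study the relative entropy: the conditional entropy is NP-hard to approximate at all.

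\section{The model}
Let $P$ be the transition matrix of a finite Markov chain $\{X_t\}$, and let $d$ be a state that can be reached from every state. The trajectory $T$ starts at $s\neq d$ and ends on reaching $d$. We write $p$ for its law. The case $s=d$ reduces to this one by splitting $s$ in two, as in~\cite{KGT}. Logarithms are natural. The letter $C$ denotes universal constants, which may change from line to line. For algorithms, the entries of $P$ are rationals written in binary.

\subsection{The Information in a Set of States}
Let $U$ be a set of $l$ states with $d\notin U$. Adding $s$ to $U$ changes nothing, so we assume $s\in U$. We say that $T$ \emph{covers} $U$ if it visits all its states, and we define
\begin{equation*}
I=I(U)=D\big(p(\,\cdot\mid T\text{ covers }U)\,\big\|\,p\big)=-\log p(T\text{ covers }U).
\end{equation*}
The strongly connected components of the chain stopped at $d$ tell us whether $I$ is finite, and we assume that it is. Some covering trajectory then has polynomial length, so $I$ is at most polynomial in the size of the input.

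Let $P^U$ be the matrix of the chain watched on $U\cup\{d\}$. A \emph{flow} on $U$ is a nonnegative vector $x=(x_{uv})_{u\in U,\,v\in U\cup\{d\}}$ such that
\begin{equation*}
x_u:=\sum_v x_{uv}=\one_{u=s}+\sum_v x_{vu}\qquad\text{for all }u\in U.
\end{equation*}
It is \emph{$\theta$-connected} if every nonempty $S\subseteq U\setminus\{s\}$ is entered by arcs of total flow at least $\theta$.

If $\theta>0$, every nonempty subset of $U$ has positive outflow. The transformed chain $Q_{uv}=x_{uv}/x_u$ therefore reaches $d$, and its expected transition counts, which solve the same linear system as $x$, are equal to $x$. By the chain rule, the relative entropy between the trajectories of $Q$ and of $P^U$ is
\begin{equation*}
F(x)=\sum_{u\in U}x_u\,D(Q_{u\cdot}\|P^U_{u\cdot})=\sum_{u,v}x_{uv}\log\frac{x_{uv}}{x_uP^U_{uv}}.
\end{equation*}
As in~\cite[Lemma~3]{KGT}, local quantities are weighted by expected numbers of visits. The function $F$ is the classical large-deviation rate of transition counts, and it is convex. We set
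\begin{equation*}
B=B(U)=\inf\{F(x): x\text{ is a $1$-connected flow on }U\}.
\end{equation*}

\begin{lemma}\label{lem:flow}
Let $\mu$ be a law on trajectories with finite mean length. Let $x$ be the expected transition counts, under $\mu$, of the trajectory watched on $U\cup\{d\}$. Then $x$ is a flow and $F(x)\le D(\mu\|p)$. In particular, $B\le I$.
\end{lemma}
\begin{IEEEproof}
The counts of each trajectory form a flow. By data processing and the chain rule, $D(\mu\|p)$ is at least the expected sum, over the watched steps, of the divergence between the conditional law of the step and the corresponding row of $P^U$. By convexity, the steps that leave $u$ contribute at least $x_uD(Q_{u\cdot}\|P^U_{u\cdot})$. For the last claim, take $\mu=p(\,\cdot\mid T\text{ covers }U)$. A covering trajectory enters every nonempty $S\subseteq U\setminus\{s\}$.
\end{IEEEproof}

The entries of this last flow are at most $e^I$ times the mean length of $T$, hence at most $2^{\mathrm{poly}}$. Restricting $x$ to such a box, the ellipsoid method with a minimum-cut oracle~\cite{GLS} finds in polynomial time a $1$-connected flow with $F(x)\le I+1$.

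As an example, suppose that each step goes to $d$ with probability $1/2$, and otherwise to a uniform state of $U$. Every ordered list of the states then carries information $\Theta(l\log l)$, whereas $I=\Theta(l)$. A good estimate of $I$ must therefore account for the number of possible orders.

\section{The Information of Conditional Markov Trajectories}
We now bound $I$ from above. Throughout this section, $x$ is a $\frac9{10}$-connected flow on $U$ with $F(x)<\infty$. We use the following theorem of Friggstad and Swamy~\cite{FS}, which builds on~\cite{STV,KTV}. They prove it for any constant larger than $1/2$ in place of $2/3$.

\begin{fact}\label{fact:atsp}
There is a universal constant $\alpha$ with the following property. If a digraph on $U\cup\{d\}$ with arc lengths $w_e\ge0$ carries a $\frac23$-connected flow $z$, then it contains a walk from $s$ to $d$ that covers $U$ and has length at most $\alpha\sum_ew_ez_e$.
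\end{fact}

Fact~\ref{fact:atsp} produces one walk, whereas we need many. We shall apply it to \emph{random} lengths: if a short covering walk exists for most choices of the lengths, then covering walks must have a large total weight. First, we pass to a flow of total size $O(l)$.

\begin{lemma}\label{lem:mark}
There are a transition matrix $M$ from $U$ to $U\cup\{d\}$ and a $\frac23$-connected flow $y$, with $y_u\le11$ for all $u$, such that (i) the trajectory of $M$ from $s$ covers $U$ with probability at most $e^{-I}$, and (ii) the numbers $c_e=\max\{0,\log(y_e/M_e)\}$ satisfy $\sum_ey_ec_e\le F(x)+30l$.
\end{lemma}
\begin{IEEEproof}
Run $P^U$ in continuous time, with exponential holding times of mean $1/x_u$ at $u$. Record the state at time $0$ and at the points of an independent Poisson process of rate $10$, until $d$ is recorded. The records form a Markov chain, whose matrix we call $M$. They are states visited by the trajectory, which gives (i).

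Apply the same construction to $Q$. Let $Y$ be the resulting matrix and $y$ its expected transition counts. Under $Q$, the expected time spent at each state is $1$, so $y_{uv}=(10+\one_{u=s})Y_{uv}$. Data processing gives $\sum_ey_e\log(Y_e/M_e)\le F(x)$. Since $y_e\log(M_e/y_e)\le M_e$, we obtain $\sum_ey_ec_e\le F(x)+11l\log11+l$, which gives (ii).

It remains to check connectivity. Fix a nonempty $S\subseteq U\setminus\{s\}$. Let $\eta$ be the $y$-flow into $S$, which equals the $y$-flow out of $S$. Put $f(u)=\sum_{v\in S}Y_{uv}$ and $f(d)=0$. Then
\begin{equation}\label{eq:eta}
\eta=10\sum_{u\in S}(1-f(u))\ge10\sum_{u\notin S}f(u).
\end{equation}
First-step analysis gives $\sum_vx_{uv}(f(u)-f(v))=10(\one_S(u)-f(u))$ for $u\in U$. Let $\bar x$ be the circulation obtained by adding one unit from $d$ to $s$. Multiplying by $f(u)$ and summing, we get
\begin{equation*}
\frac12\sum_{u,v}\bar x_{uv}(f(u)-f(v))^2=10\sum_uf(u)(\one_S(u)-f(u))\le\eta.
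\end{equation*}
Suppose that $\eta<2/3$. By~\eqref{eq:eta}, $f\ge14/15$ on $S$ and $f\le1/15$ outside $S$. The circulation $\bar x$ carries at least $9/10$ across the cut in each direction. The left side is therefore at least $\frac9{10}(\frac{13}{15})^2>\frac23$, a contradiction.
\end{IEEEproof}

On the arcs with $y_e>0$, let $t_e$ be independent exponential variables of rate $y_e$. We give the arc $e=(u,v)$ the length
\begin{equation*}
w_e=1+c_e+t_e+\kappa_u,\qquad\text{where }\kappa_u=\log\Big(1+\sum_{v'}e^{-t_{uv'}}\Big).
\end{equation*}
Note that $\E e^{-t_e}\le y_e$. For every state $u$ and every set $H$ of distinct arcs, it follows that
\begin{equation}\label{eq:w}
\E\kappa_u\le\log12,\qquad\sum_ve^{-w_{uv}}\le\frac12,\qquad\E e^{-w(H)}\le\prod_{e\in H}\frac{M_e}2.
\end{equation}
The proof of the next lemma adapts the argument of Dyer, Frieze and McDiarmid~\cite{DFM} to a program with exponentially many constraints.

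\begin{lemma}\label{lem:random}
With probability at least $1/2$, some walk from $s$ to $d$ covers $U$ and has $w$-length at most $C(F(x)+l)$.
\end{lemma}
\begin{IEEEproof}
Minimize $\sum_e(c_e+t_e)z_e$ over the $\frac23$-connected flows $z$ on the support of $y$ that have the same in- and out-degrees as $y$. The dual program has free variables $g_u,g'_v$ for the degrees, and variables $\lambda_S\ge0$ for the cuts. It has one constraint for each arc $e=(u,v)$:
\begin{equation*}
\pi_e:=g_u+g'_v+\sum_{S:\,e\text{ enters }S}\lambda_S-c_e\le t_e.
\end{equation*}
Among the optimal dual solutions, keep those that minimize $\sum_S\lambda_S\sqrt{|S|}$. Among these, choose the one of least Euclidean norm. Since $y$ is feasible, the optimal value is at most $\sum_ey_e(c_e+\pi_e)$.

The sets with $\lambda_S>0$ are pairwise nested or disjoint. Otherwise we could move weight from two of them to their union and intersection. This would preserve feasibility and the objective, and decrease $\sum_S\lambda_S\sqrt{|S|}$. There are thus at most $2(l-1)$ such sets, and $\pi$ lies in one of finitely many fixed affine spaces of dimension at most $4l$. As $t$ has a density, almost surely at most $4l$ arc constraints are tight.

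Fix an arc $e$ and all the coordinates of $t$ except $t_e$. If constraint $e$ is slack, then by convexity our solution is also the one chosen when this constraint is deleted. Hence the set of values of $t_e$ for which it is slack is either empty or of the form $\{t_e>\pi^\circ\}$, and $\pi_e=\pi^\circ$ on this set. By the lack of memory of $t_e$,
\begin{equation*}
\E[y_e\pi_e]=1-\E[y_e(t_e-\pi_e)]\le1-\Pr(e\text{ is slack})=\Pr(e\text{ is tight}).
\end{equation*}
The expected optimal value is therefore at most $\sum_ey_ec_e+4l$. An optimal $z$ has $z_u\le11$, so~\eqref{eq:w} gives $\E\sum_ew_ez_e\le F(x)+Cl$. Markov's inequality and Fact~\ref{fact:atsp} complete the proof.
\end{IEEEproof}

This walk may use an arc many times, so we cannot apply~\eqref{eq:w} to it. Instead, we cut it into a tree and a family of paths, and count the two separately.

A \emph{tree} assigns an outgoing arc to each $u\in U$, with no cycle and with exactly one arc into $d$. Its \emph{type} is the multiset of size $l$ formed by $s$ and by the heads of its arcs other than $d$. Let $\tau(b)$ be the sum of $\prod_eM_e$ over the trees of type $b$.

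For a set $A\subseteq U$ and a multiset $b$ of $|A|$ states of $U$, a \emph{$(b,A)$-family} consists of walks $(\gamma_u)_{u\in A}$ in $U$, possibly without arcs, such that $\gamma_u$ ends at $u$ and the starting states form $b$. Let $W(b,A)$ be the sum of $\prod_u\prod_{e\in\gamma_u}(M_e/2)$ over these families. For disjoint $A$ and $A'$, taking unions of families gives
\begin{equation}\label{eq:super}
W(b+b',A\cup A')\ge W(b,A)\,W(b',A').
\end{equation}
The next lemma combines the stacks of Wilson's algorithm~\cite{Wil} with the last-exit argument of the BEST theorem~\cite{BEST}.

\begin{lemma}\label{lem:euler}
For every type $b$, we have $e^{-I}\ge2^{-l}\,W(b,U)\,\tau(b)$.
\end{lemma}
\begin{IEEEproof}
Place at each $u\in U$ a stack of independent arcs of law $M_{u\cdot}$. Release particles from the states of $b$, one at a time. Before each step, a particle stops with probability $1/2$. Otherwise it removes the top arc of the stack at its position and follows it. With probability at least $2^{-l}W(b,U)$, exactly one particle stops at each state of $U$. Now remove one more arc from each stack. With conditional probability $\tau(b)$, these arcs form a tree of type $b$.

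Suppose that both events occur. Among the removed arcs, the out-degree of each $u\in U$ exceeds its in-degree by $\one_{u=s}$. Restore the stacks and let them drive a single trajectory from $s$, which is a trajectory of $M$. By the degree condition, it never runs out of previously removed arcs, so it ends with the tree arc into $d$. If it uses the tree arc out of $u$, then it uses all the removed arcs out of $u$, hence all those into $u$. These include the tree arcs of the children of $u$. By induction, it covers $U$. Lemma~\ref{lem:mark}(i) completes the proof.
\end{IEEEproof}

We can now prove our first main result.

\begin{theorem}\label{thm:formula}
Consider any finite Markov chain in which $d$ can be reached from every state, and any set $U$ of $l$ states. Every $\frac9{10}$-connected flow $x$ on $U$ satisfies $I\le C(F(x)+l)$. Consequently,
\begin{equation*}
B\le I\le C(B+l).
\end{equation*}
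\end{theorem}
\begin{IEEEproof}
There are at most $4^l$ types. For $1\le j\le l$, there are at most $\binom lj\binom{2l}j\le(15\,l^2/j^2)^j$ pairs $(b,A)$ with $|A|=j$. By~\eqref{eq:w}, Markov's inequality and a union bound, each of the following statements fails with probability at most $1/10$.
\begin{enumerate}
\item[(a)] For all $b$, every tree $H$ of type $b$ has $e^{-w(H)}\le10\cdot4^l\,\tau(b)$.
\item[(b)] For all $(b,A)$ with $|A|=j\ge1$, every $(b,A)$-family $H$ of arc-disjoint simple paths has $e^{-w(H)}\le(200\,l^2/j^2)^j\,W(b,A)$.
\end{enumerate}
By Lemma~\ref{lem:random}, we can fix lengths for which (a) and (b) hold and some covering walk has length $L\le C(F(x)+l)$. The last exits of this walk from the states of $U$ form a tree, of some type $b$. Deleting them and erasing the loops of the remaining pieces leaves a $(b,U)$-family $(\gamma_u)$ of simple paths, of total length at most $L$.

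Take these paths in order of increasing length. Give each one the least positive integer colour not given to an earlier path with which it shares an arc. If an earlier path $\gamma_v$ shares an arc with $\gamma_u$, then $v$ is within distance $w(\gamma_u)$ of the tail of that arc. By~\eqref{eq:w}, the sum of $e^{-w(\gamma)}$ over all the walks $\gamma$ from a given state is at most $2$. Hence at most $2e^r$ states are within distance $r$ of it. Since $\gamma_u$ has at most $w(\gamma_u)$ arcs, its colour is at most
\begin{equation*}
1+2w(\gamma_u)e^{w(\gamma_u)}\le e^{2w(\gamma_u)}.
\end{equation*}
Let $j_i$ be the number of paths of colour $i$. As $\sum_i1/(2i^2)<1$, Gibbs' inequality gives
\begin{equation*}
\sum_ij_i\log\frac l{j_i}\le\sum_ij_i\log(2i^2)\le l\log2+4L.
\end{equation*}
Applying (b) to each colour and using~\eqref{eq:super}, we obtain $-\log W(b,U)\le9L+Cl$. By (a), $-\log\tau(b)\le L+Cl$. Lemma~\ref{lem:euler} now gives $I\le C(F(x)+l)$, and Lemma~\ref{lem:flow} gives $B\le I$.
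\end{IEEEproof}

\section{Information Computation}
The additive term in Theorem~\ref{thm:formula} cannot be dropped. Consider the simple random walk on a path with $l$ vertices, started at one end and sent to $d$ with probability $1/l$ at each step. It reaches the other end with probability $e^{-\Theta(\sqrt l)}$. Yet one unit of flow on each arc of the path, and one from $s$ to $d$, show that $B=O(\log l)$.

To obtain a multiplicative estimate, we apply Theorem~\ref{thm:formula} only to subsets of $U$ of size $O(1+I)$. We write
\begin{equation*}
\psi(m,l)=m\log(2+l/m).
\end{equation*}
This function is increasing in both arguments. It is concave and homogeneous, hence superadditive.

\subsection{Round Trips}
Let $s\in X\subseteq U$. The visits of $T$ to $X\cup\{d\}$ cut it into \emph{bridges}, each of which includes its first state. Given the sequence of these visits, the bridges are independent. Let $\beta_{uv}(a)$ be the probability that a bridge from $u$ to $v$ visits $a$; it is computed by solving linear systems. For a flow $x$ on $X$, put
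\begin{equation*}
r_x(a)=\sum_{u,v}x_{uv}\beta_{uv}(a),\qquad G(x)=\{a\in U:r_x(a)\ge\tfrac9{10}\}.
\end{equation*}

\begin{lemma}\label{lem:good}
If $x$ is a $1$-connected flow on $X$ and $A\subseteq G(x)$, then $I(A)\le C(F(x)+|X|+|A|)$.
\end{lemma}
\begin{IEEEproof}
Run the transformed chain of $x$ on $X$, and fill in independent bridges of $P$. The resulting law $\mu$ has $D(\mu\|p)=F(x)$. By Lemma~\ref{lem:flow}, it induces a flow $x'$ on $X\cup A$ with $F(x')\le F(x)$.

Let $S\subseteq(X\cup A)\setminus\{s\}$ be nonempty. If $S$ meets $X$, every passage from $X\setminus S$ to $X\cap S$ enters $S$, so the flow into $S$ is at least $1$. Otherwise, pick $a\in S$. Every bridge that visits $a$ enters $S$, so the flow into $S$ is at least $r_x(a)$. Thus $x'$ is $\frac9{10}$-connected, and Theorem~\ref{thm:formula} bounds $I(X\cup A)\ge I(A)$.
\end{IEEEproof}

\begin{lemma}\label{lem:sample}
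Let $\nu$ be a probability measure on $U$, and let $m\ge I+1$ be an integer. Let $X$ consist of $s$ and of $600m$ independent samples from $\nu$. With probability at least $1/2$, some $1$-connected flow $x$ on $X$ has $F(x)\le I$ and
\begin{equation}\label{eq:cov}
\sum_a\nu(a)\min\{1,r_x(a)\}\ge0.96.
\end{equation}
Moreover, \eqref{eq:cov} implies $\nu(G(x))\ge1/2$.
\end{lemma}
\begin{IEEEproof}
Draw $T$ independently of $X$, and obtain $T'$ by resampling all its bridges. Given $X$, the trajectory $T'$ has law $p$, so it too is independent of $X$. Let $\nu(T')$ be the mass of the states that it visits. If $T$ covers $U$, then $T'$ covers $X$. Therefore
\begin{equation*}
\Pr\big(\nu(T')\le0.99\mid T\text{ covers }U\big)\le e^I\Pr\big(\nu(T')\le0.99,\ T'\text{ covers }X\big)\le e^I(0.99)^{600m}\le0.01.
\end{equation*}
It follows that $\E[1-\nu(T')\mid T\text{ covers }U]\le0.02$. By Markov's inequality, with probability at least $1/2$ over $X$,
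\begin{equation*}
\E[\nu(T')\mid X,\ T\text{ covers }U]\ge0.96.
\end{equation*}
For such an $X$, let $x$ be the flow on $X$ induced by the conditional trajectory. By Lemma~\ref{lem:flow}, it is $1$-connected and $F(x)\le I$. The number $r_x(a)$ is the conditional expected number of bridges of $T'$ that visit $a$. It is at least the conditional probability that $T'$ visits $a$, which proves~\eqref{eq:cov}. Finally, \eqref{eq:cov} gives $\frac1{10}\nu(U\setminus G(x))\le0.04$.
\end{IEEEproof}

We call $P$ a \emph{round-trip chain} if $d$ can be entered only from $s$. Covering can then be done in stages, as in the tour algorithm of Frieze, Galbiati and Maffioli~\cite{FGM}. We certify the stages by reweighting, in the manner of Clarkson~\cite{Cla}.

\begin{lemma}\label{lem:round}
For round-trip chains, a randomized polynomial-time algorithm returns a number between $I$ and $C\psi(1+I,l)$, with exponentially small probability of failure.
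\end{lemma}
\begin{IEEEproof}
We test an integer $m\ge1$ as follows. Let $R=\lceil10\log(2+l/m)\rceil$. We construct sets $G_1,\dots,G_R$ in turn. In round $i$, a state that lies in $k$ of the earlier sets has weight $2^{-k}$, and $\nu$ is proportional to these weights. We draw $X$ as in Lemma~\ref{lem:sample}. Within an additive error $1$, we minimize $F$ over the $1$-connected flows on $X$ that satisfy~\eqref{eq:cov}. This is a convex program, which we restrict to a box as before. If the flow $x$ found has $F(x)\le m$, we set $G_i=G(x)$. If polynomially many draws fail, we reject $m$.

Each round multiplies the total weight by at most $3/4$. Hence the set $E$ of states that lie in fewer than $R/4$ of the sets has size at most $l(3/4)^R2^{R/4}\le m$. We accept $m$ if we also find a $1$-connected flow on $E\cup\{s\}$ with $F\le m$. By Lemmas~\ref{lem:flow} and~\ref{lem:sample}, any $m\ge I+1$ is accepted, except with exponentially small probability.

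We claim that acceptance implies $I\le CmR$. Let $A\subseteq U\setminus E$ be nonempty. By averaging, some $G_i$ contains a quarter of $A$. Let $f$ be the fraction of $A\cap G_i$ that $T$ visits. The probability that $T$ visits $m$ independent uniform states of $A\cap G_i$ is $\E f^m$. By Lemma~\ref{lem:good}, it is at least $e^{-C_1m}$ for a universal $C_1$. Hence
\begin{equation*}
p(f\ge e^{-C_1-1})\ge e^{-C_1m}-e^{-(C_1+1)m}\ge e^{-(C_1+1)m}.
\end{equation*}
Put $\theta=e^{-C_1-1}/4$. On this event, because $T$ ends with the step from $s$ to $d$, there is a first time at which it is at $s$ and has visited at least $\theta|A|$ states of $A$. By the strong Markov property,
\begin{equation}\label{eq:stage}
I(A)\le(C_1+1)m+\max\{I(A'):A'\subseteq A,\ |A'|\le(1-\theta)|A|\}.
\end{equation}
For the same reason, $I(A\cup A')\le I(A)+I(A')$ for all $A$ and $A'$.

Starting from $U\setminus E$, after $O(R)$ applications of~\eqref{eq:stage} we are left with at most $m$ states. We partition them among $G_1,\dots,G_R$. By Lemma~\ref{lem:good}, each part contributes $O(m)$. Finally, $I(E)=O(m)$ by Theorem~\ref{thm:formula}. This proves the claim.

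The algorithm tests $m=1,2,4,\dots$, up to a polynomial bound on $2(I+1)$. It returns $CmR$ for the first value accepted, and $\infty$ if there is none.
\end{IEEEproof}

\subsection{From Round Trips to Trajectories}
A general trajectory cannot be covered in stages, since going back may be very unlikely or impossible. We therefore cut $U$ into blocks, and use round trips only in blocks where going back is affordable. For a single shortest path, a reduction to tours is due to Feige and Singh~\cite{FeS}. Here we must also preserve the total probability of all the paths.

Let $h(u,v)$ be the probability that the chain started at $u$ visits $v$ before $d$, with $h(u,u)=1$. The function $\rho=-\log h$ satisfies the triangle inequality. Let $I^*(A)$ be minus the logarithm of the largest probability of covering $A$, over all starting states, with $I^*(\emptyset)=0$. The best starting state can be taken in $A$, and $I^*$ is increasing in $A$. In particular,
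\begin{equation}\label{eq:pair}
I^*(\{u,v\})=\min\{\rho(u,v),\rho(v,u)\}.
\end{equation}
Orient each pair of states of $U$ in a direction that attains this minimum. By local search, find an order $u_1,\dots,u_l$ of $U$ in which moving one state cannot increase the number of forward arcs. This is a local median order~\cite{HT}. Writing $I^*[i,j]$ for $I^*(\{u_i,\dots,u_j\})$, we have
\begin{equation}\label{eq:forward}
\rho(u_i,u_j)\le2I^*[i,j]\qquad\text{for }i\le j.
\end{equation}
Indeed, $u_i$ points to at least half of $u_{i+1},\dots,u_j$, and at least half of $u_i,\dots,u_{j-1}$ point to $u_j$. Hence, for $i<j$, either $u_i\to u_j$, or $u_i\to u_k\to u_j$ for some $i<k<j$.

From $u_i$, the chain can go to the best starting state of $\{u_i,\dots,u_j\}$, cover this set, and then go to $u_j$. By~\eqref{eq:forward}, this has probability at least $e^{-5I^*[i,j]}$. For all $1=a_0<\dots<a_k=l$, it follows that
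\begin{equation}\label{eq:chain}
I\le\rho(s,u_1)+5\sum_{r<k}I^*[a_r,a_{r+1}].
\end{equation}
Let $e^{-J[i,j]}$ be the probability that the chain started at $u_i$ covers $\{u_i,\dots,u_j\}$ by the time of its last visit to $u_i$. The same route gives
\begin{equation}\label{eq:J}
I^*[i,j]\le J[i,j]\le5I^*[i,j]+\rho(u_j,u_i).
\end{equation}
The path up to this last visit, followed by $d$, is the trajectory of a round-trip chain. Its states are those with $h(a,u_i)>0$, its transitions are $P_{ab}h(b,u_i)/h(a,u_i)$, and the remaining probability at $u_i$ goes to $d$. Thus Lemma~\ref{lem:round} approximates $J[i,j]$.

\begin{lemma}\label{lem:blocks}
There are indices $1=a_0<\dots<a_k=l$ and a set $K\subseteq\{0,\dots,k-1\}$ such that $I^*[a_r,a_{r+1}-1]\le3$ for all $r<k$ outside $K$, and
\begin{equation*}
k+\sum_{r<k}I^*[a_r,a_{r+1}]+\sum_{r\in K}J[a_r,a_{r+1}]\le C(1+I).
\end{equation*}
\end{lemma}
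\begin{IEEEproof}
We read the indices from the trajectory itself. Let $n(a)$ be the least $j>a$ with $I^*[a,j]>3$, or $l$ if there is none. Set $a_{-1}=0$, $a_0=1$ and $\sigma_{-2}=\sigma_{-1}=0$. For $r\ge0$, let $\sigma_r$ be the first time by which $u_1,\dots,u_{a_r}$ have all been visited. If there is no such time, $\sigma_r$ and all the later times are infinite. Otherwise, let $b_r$ be the largest index visited by time $\sigma_r$, and put
\begin{equation*}
a_{r+1}=\max\{b_r,n(a_r)\}.
\end{equation*}
When $T$ covers $U$, let $k$ be the first $r$ with $a_r=l$, and let $K=\{r<k:b_r>n(a_r)\}$. The condition for $r\notin K$ holds by the definition of $n$.

Put $V_r=I^*[a_{r-1}+1,a_{r+1}]$. Let $\Lambda_r$ be the largest value of $\rho(X_t,u_i)$ over the times $\sigma_{r-1}\le t\le\sigma_r$ and the indices $i\le a_r$ such that $u_i$ is unvisited at time $t$, or $0$ if there are none. Writing $\mathcal F_r$ for the history up to time $\sigma_r$, we claim that for all $\lambda>0$,
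\begin{align}
p(\sigma_{r+1}<\infty,\ V_r\ge\lambda\mid\mathcal F_{r-2})&\le e^{-\lambda},\label{eq:tailV}\\
p(\sigma_r<\infty,\ \Lambda_r\ge\lambda\mid\mathcal F_{r-1})&\le e^{-\lambda}.\label{eq:tailL}
\end{align}
For~\eqref{eq:tailV}, note that $a_{r-1}$ is known at time $\sigma_{r-2}$, and that no state of larger index is visited before this time. Let $j$ be least with $I^*[a_{r-1}+1,j]\ge\lambda$. The event requires this interval to be covered from time $\sigma_{r-2}$ on. For~\eqref{eq:tailL}, stop at the first time at which an unvisited $u_i$ with $i\le a_r$ has $\rho(X_t,u_i)\ge\lambda$. The event requires this state to be visited later.

On $\{\sigma_{r-2}<\infty\}$, define $\xi_r=1$ if $a_{r-1}=l$, and $\xi_r=\frac12e^{V_r/2}\one_{\sigma_{r+1}<\infty}$ otherwise. Elsewhere, put $\xi_r=0$. Then $\xi_r$ is $\mathcal F_{r+1}$-measurable, and $\E[\xi_r\mid\mathcal F_{r-2}]\le1$ by~\eqref{eq:tailV}. The product of the $\xi_r$ over a residue class modulo $3$ therefore has mean at most $1$. Conditional on covering $U$, its mean is at most $e^I$. Write $\E'$ for this conditional expectation. Jensen's inequality, summed over the three classes, gives the first of the bounds
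\begin{equation*}
\E'\sum_{r\le k}V_r\le6I+2\log2\,(\E'k+1),\qquad\E'\sum_{r\le k}\Lambda_r\le2I+2\log2\,(\E'k+1).
\end{equation*}
The second follows in the same way from~\eqref{eq:tailL}, with a single class.

We have $V_r\ge I^*[a_r,a_{r+1}]$, and the latter exceeds $3$ for $r\le k-2$. Since $3>2\log2$, the first bound gives $\E'k\le C(1+I)$. Hence some covering trajectory satisfies
\begin{equation*}
k+\sum_{r\le k}(V_r+\Lambda_r)\le C(1+I).
\end{equation*}
Fix such a trajectory, and let $r\in K$. The state $u_{a_{r+1}}=u_{b_r}$ is first visited at a time in $[\sigma_{r-1},\sigma_r)$. At that time, some $u_i$ with $a_{r-1}<i\le a_r$ is unvisited. By~\eqref{eq:forward}, $\rho(u_{a_{r+1}},u_{a_r})\le\Lambda_r+2V_r$. By~\eqref{eq:J}, $J[a_r,a_{r+1}]\le7V_r+\Lambda_r$, which completes the proof.
\end{IEEEproof}

\subsection{Algorithm}
The algorithm does not need to know the blocks of Lemma~\ref{lem:blocks}. It finds blocks that are at least as good by a shortest-path computation.

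\medskip
\noindent\fbox{\begin{minipage}{0.96\columnwidth}
\begin{algorithmic}[1]
\REQUIRE Matrix $P$, states $s$ and $d$, set $U$
\ENSURE An estimate $\hat I$ of $I(U)$
\STATE Compute an estimate $\hat q$ of $1-e^{-I}$ within a factor $1.1$; if $\hat q\le1/2$, return $2\hat q$
\STATE Compute a local median order $u_1,\dots,u_l$
\FOR{$1\le i<j\le l$}
\STATE $L_{ij}\leftarrow$ the estimate of $J[i,j]$ from Lemma~\ref{lem:round}, or $\infty$ if $J[i,j]=\infty$
\STATE Estimate $e^{-I^*[i,j]}$ within $0.01$ by simulation; if the result exceeds $0.03$, set $L_{ij}\leftarrow\min\{L_{ij},4\}$
\STATE If $j=i+1$, set $L_{ij}\leftarrow I^*[i,j]$ using~\eqref{eq:pair}
\ENDFOR
\STATE $L\leftarrow$ the length of a shortest increasing path from $1$ to $l$, with arc lengths $L_{ij}$
\RETURN $\rho(s,u_1)+5L$
\end{algorithmic}
\end{minipage}}
\medskip

\begin{theorem}\label{thm:algo}
Consider any finite Markov chain with rational transition probabilities in which $d$ can be reached from every state, and any set $U$ of $l$ states with $I<\infty$. The algorithm runs in time polynomial in the size of the input. With probability at least $2/3$,
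\begin{equation*}
I\le\hat I\le C\,I\,\log\Big(2+\frac l{1+I}\Big).
\end{equation*}
\end{theorem}
\begin{IEEEproof}
The set of states visited by a trajectory can be sampled in polynomial time, because the law of the next new state solves a linear system. Step~5 does this from each starting state. In Step~1, $1-e^{-I}$ is the probability of the union of the events that $T$ misses $u$, for $u\in U$. We can compute the probability of each event, and we can sample conditionally on it by the transformation of~\cite[Lemma~2]{KGT}. The estimator of Karp, Luby and Madras~\cite{KLM} therefore applies. With polynomially many samples, all the estimates are simultaneously correct with probability at least $2/3$. We assume that they are.

If Step~1 returns, then $1-e^{-I}\le0.55$ and $I\le2\hat q\le2.2I$. Otherwise $I\ge0.45$, and it suffices to prove $I\le\hat I\le C\psi(1+I,l)$.

We have $L_{ij}\ge I^*[i,j]$ for all $i<j$, by~\eqref{eq:J} and because $e^{-4}<0.02$. Thus $\hat I\ge I$ by~\eqref{eq:chain}.

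For the upper bound, take the blocks of Lemma~\ref{lem:blocks}. For $r\notin K$, go from $a_r$ to $a_{r+1}$ through $a_{r+1}-1$. Since $e^{-3}>0.04$, this costs at most $4+I^*[a_r,a_{r+1}]$. For $r\in K$, go directly, at a cost of at most $C\psi(1+J[a_r,a_{r+1}],\,a_{r+1}-a_r+1)$. The first arguments of $\psi$ sum to at most $C(1+I)$, and the second ones to at most $2l$. By superadditivity, $L\le C\psi(1+I,l)$. Finally, $\rho(s,u_1)\le I$.
\end{IEEEproof}

\paragraph*{Limits of approximation}
We end with two elementary reductions. The first shows that, when $I\ge l$, Theorem~\ref{thm:algo} is optimal up to the value of the constant, unless NP has randomized polynomial-time algorithms. The second concerns the entropy studied in~\cite{KGT}.

\begin{proposition}\label{prop:hard}
(i) For some $\eta>0$, it is NP-hard to approximate $I$ within a factor $1+\eta$, even when $I\ge l$. (ii) It is NP-hard to approximate $H(T\mid T\text{ covers }U)$ within any factor polynomial in the size of the input.
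\end{proposition}
\begin{IEEEproof}
(i) For some $\eta>0$, it is NP-hard to approximate within $1+2\eta$ the shortest tour on $l$ points with distances $w_{uv}\in\{1,2\}$~\cite{PY}. Let $U$ be the set of points and $\varepsilon=l^{-l}$. Put $P_{uv}=\varepsilon^{w_{uv}}$ for $u\ne v$, and send the remaining probability to $d$. Let $L$ be the least length of a covering walk from $s$, which is within $2$ of the optimal tour length. There are at most $l^j$ walks of length $j$ from $s$, so $\varepsilon^L\le e^{-I}\le2(l\varepsilon)^L$. Hence $I=(1+o(1))\,L\,l\log l$.

(ii) We reduce from the existence of a Hamiltonian path from $s$ in a graph with vertex set $U$, where $l$ is large. Let $\varepsilon=2^{-l^2}$ and $\delta=2^{-l}$. From a vertex, move to each neighbour with probability $\varepsilon^l$, enter a two-state trap with probability $\varepsilon^{l+1}$, and otherwise go to $d$. In the trap, go to a uniform vertex with probability $\delta$, and otherwise to a uniform state of the trap. The interior of a passage through the trap has entropy $\Gamma=\Theta(2^l)$ and is independent of its endpoints.

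Describe a trajectory by its moves between vertices, each of which is either direct or through the trap. The conditional entropy of $T$ is the conditional entropy of this description, plus $\Gamma$ times the conditional mean number of passages. There are at most $(2l)^k$ descriptions with $k$ moves. One with $j$ passages has probability $\varepsilon^{lk}(\varepsilon/l)^j$, up to a factor $2$. Covering needs $k\ge l-1$, and it is always possible with $k=j=l-1$. Hence, conditional on covering, $\E[k\one_{k\ge l}]\le\varepsilon\,l^{O(l)}$.

If there is no Hamiltonian path, every covering description with $l-1$ moves has a passage, so the entropy is $\Omega(2^l)$. If there is one, the conditional mean number of passages is at most $\varepsilon\,l^{O(l)}$, so the entropy is $O(l\log l)$.
\end{IEEEproof}

\section{Conclusion}
A trajectory conditioned on an unordered set of states must remember which of them it has visited. Nevertheless, the information in the set is captured by a single memoryless transformation of the chain, up to a constant factor and a constant per state. Applied to small samples of the set, this gives a polynomial-time approximation of the log-likelihood of an unordered observation, however unlikely the observation is.

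Our constants are large, and we have not tried to optimize them. The approximation factor is constant when $I=\Omega(l)$, and direct simulation suffices when $I=O(\log l)$. Whether a constant factor can be achieved for all Markov chains between these two regimes remains open.

\end{document}
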